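# The Exact Ratio of Guided Greedy for Submodular Maximization Subject to a Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tukan, Mualem and Feldman obtained a practical $0.385$-approximation for non-monotone submodular maximization under a cardinality constraint. Their algorithm finds a local optimum and then runs a randomized greedy that avoids it until a prescribed flip point. Ratios above $0.46$ are now achievable in polynomial time, so it is natural to ask whether this algorithm is better than its analysis. We show that it is not: its worst-case ratio at the best flip point is exactly $\rho^*=0.3856\ldots$. Our example resists exchanges of linearly many elements and exponentially many greedy runs. It uses the freedom that the algorithm leaves in initializing the local search. A second example shows that greedy initialization and any constant number of guiding rounds give less than $0.3957$ at this flip point, and at most $(e-1)/(3e-4)<0.4136$ with arbitrary flip points.

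## 1 Introduction

Many learning tasks, such as summarizing an image collection or recommending movies, come down to choosing a few items from a large ground set $\mathcal N$. The quality $f(S)$ of a choice is often *submodular*: the marginal gain $f(u\mid S)=f(S\cup\{u\})-f(S)$ of an element $u\notin S$ can only shrink as $S$ grows. We consider maximizing a non-negative submodular function over sets of size at most $k$, and write $n=|\mathcal N|$.

For monotone functions, the greedy algorithm achieves $1-1/e$ [10]. Objectives that penalize redundancy are usually non-monotone, and progress on them has been slower. Buchbinder and Feldman obtained $0.385$ [4] and later $0.401$ [5]. Recently, Aggarwal and Lu [2] reached $4/9$, and Aggarwal and Du [1] reached $2\sqrt3-3\approx0.464$. With polynomially many queries, one cannot beat $8/17$ [9], or even reach $0.4705$ [2].

Algorithms designed for practice work directly with sets. Random Greedy [6] and its linear-query version Sample Greedy [7] achieve about $1/e$. Tukan, Mualem and Feldman [12], and independently Chen, Nath, Peng and Kuhnle [8], improved this to $0.385$ by adapting the idea of [4]. They compute a local optimum $Z$, run a randomized greedy that avoids $Z$ during its first $sk$ iterations, and return the better set. The version in [12] uses only $O(n+k^2)$ queries. To our knowledge, the best upper bound on the ratio of these algorithms was the general hardness bound above.

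### 1.1 Our contribution

Define
$$\rho(s)=\frac{(2-s)e^s-1}{(3-s)e^s+e-3},\qquad \sigma(s)=\frac{(2-s)e^s-1}{2(2-s)e^s+e-4}.$$
The analysis of [12] guarantees $\rho(s)$ for the flip point $s$. This function has its maximum $\rho^*=0.3856\ldots$ at $s^*=0.372\ldots$.

We prove that the worst-case ratio is at most $\rho^*$ for every flip point, and exactly $\rho(s)$ for every $s\ge s^*$ (Theorem 3.4). In particular, $0.385$ cannot be replaced by $0.386$ for the algorithm of [12] or for the randomized algorithm of [8].

Both algorithms allow any constant-factor approximation to initialize the local search, and our tight example chooses this solution adversarially. We also treat the Sample Greedy initialization suggested in [12]. One instance holds this version to $\sigma(s)$, even if it tries many flip points in $[0,s]$ and alternates local search with guided greedy any constant number of times (Theorem 4.1). We do not claim that this second bound is tight.

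**Remark.** The closest earlier construction is the $1/e$ tight example of Buchbinder and Feldman [3, Section 4.1] for their derandomized Random Greedy. From it we borrow decoy elements whose concave value imitates the marginals of the optimum, and a small linear bonus that breaks ties. A tight example for Twin Greedy appears in [11]. Neither example involves a guide. We track the random process using the standard differential equation method [13].

## 2 Preliminaries

We write $S+u$ and $S-u$ for adding and removing an element, and $a^+=\max\{a,0\}$. An optimal solution is denoted by $\mathrm{OPT}$. An element outside the current solution $S$ is *missing*. The *density* of an element $u$ is $k\cdot f(u\mid S-u)$. As in [12], the ground set contains $2k$ dummy elements that do not affect $f$. "With high probability" (w.h.p.) means with probability $1-e^{-\Omega(k)}$ when all other parameters are fixed.

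Call a set function *falling* if it is non-increasing and supermodular. A convex non-increasing function of $|S\cap X|$ is falling. So are sums of falling functions, positive parts of falling functions, and products of non-negative falling functions.

**Guided greedy.** The algorithm starts from $\emptyset$ and makes $k$ iterations. The set $\mathcal N_i$ of *allowed* elements is $\mathcal N\setminus Z$ for $i\le\lceil sk\rceil$, and $\mathcal N$ afterwards. We treat two selection rules, with arbitrary tie-breaking.

- The *random rule* adds a uniformly random one of the $k$ missing allowed elements with the largest marginals.
- The *stochastic rule* samples a set $M$ of $\lceil p|\mathcal N_i|\rceil$ allowed elements, where $p=8k^{-1}\varepsilon^{-2}\ln(2/\varepsilon)$. It draws $d$ uniformly from $(0,\Delta]$, where $\Delta=k|M|/|\mathcal N_i|$. It adds the $\lceil d\rceil$-th best element of $M$ if its marginal is non-negative.

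We denote the output by $A$. Sample Greedy is the stochastic rule with $Z=\emptyset$.

**Local search.** The fast local search of [12] makes up to $\lceil\log_2(1/\varepsilon)\rceil$ attempts of $\Theta(k/\varepsilon)$ iterations, each starting from the initial solution. An iteration samples $n/k$ elements and lets $u$ be the one with the largest marginal, or a dummy if that marginal is not positive. It exchanges $u$ with a lowest-density element $v\in S$ if this increases $f$. At the end of an attempt, a uniformly random iterate is returned if it passes a test. The test passes whenever no outside density exceeds an inside density.

Call a set of size $k$ *stable* if no outside density exceeds an inside density and no single exchange increases its value. The local searches of [8] and [12], started at a stable set, return that set.

**The known guarantee.** By Theorems 3.1 and 3.2 of [12], with probability $1-O(\varepsilon)$ the guide satisfies
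$$(2+\varepsilon)f(Z)\ge f(Z\cap \mathrm{OPT})+f(Z\cup \mathrm{OPT}),\qquad (1+\varepsilon)f(Z)\ge f(Z\cap \mathrm{OPT}).$$
For such a guide, up to an error of $O(\varepsilon+1/k)f(\mathrm{OPT})$,
$$\mathbb E f(A)\ge e^{s-1}\big[(2-s-e^{-s})f(\mathrm{OPT})-(1-e^{-s})f(Z\cap \mathrm{OPT})-(2-s-2e^{-s})f(Z\cup \mathrm{OPT})\big].\tag{1}$$
Put $a=f(Z)/f(\mathrm{OPT})$. Since $1-e^{-s}\ge2-s-2e^{-s}\ge0$, these inequalities give, up to the same relative error,
$$\frac{\mathbb Ef(A)}{f(\mathrm{OPT})}\ge L(s,a):=e^{s-1}\big[(1-a)(2-s)-a\big]+\frac{3a-1}{e}.$$
The function $L$ is non-increasing in $a$, and $\rho(s)$ solves $L(s,a)=a$.

The *asymptotic ratio* is the worst case of $\mathbb E\max\{f(Z),f(A)\}/f(\mathrm{OPT})$, as $k\to\infty$ and then $\varepsilon\to0$. The worst case is over instances and over initial solutions of value at least $f(\mathrm{OPT})/8$, the constant used in [12]. By the above, this ratio is at least $\rho(s)$.

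We have $\partial_sL=e^{s-1}[(1-a)(1-s)-a]$. Hence $L(\cdot,a)$ and $\rho$ are unimodal, $s^*=1-\rho^*/(1-\rho^*)$, and $\rho^*$ solves $(1-a)e^{-a/(1-a)}+(3a-1)/e=a$. Evaluating at $a=0.3856$ and $a=0.3857$ gives
$$0.3856<\rho^*<0.3857,\qquad 0.3721<s^*<0.3724.$$

The next two lemmas are proved in Appendix B.1.

**Lemma 2.1.** *Under either rule, the following hold in each iteration, conditioned on the past.*

1. *Each element is added with probability at most $1/k$.*
2. *Let $u$ be allowed and have a positive marginal. Suppose that at most $\mu k$ other allowed elements have a marginal at least as large, where $\mu<1$. Then $u$ is added with probability at least $(1-\zeta)/k$. Here $\zeta\le2\mu$, and $\zeta\to0$ as $\varepsilon\to0$ for fixed $\mu$.*
3. *If $k^2/2$ allowed elements have marginal at least $z>0$, then w.h.p. an element with marginal at least $z$ is added.*

**Lemma 2.2.** *Fix $r,\xi>0$ and a class of $\Theta(k)$ elements. Consider $O(k)$ consecutive iterations, ending at a stopping time, each of which adds at most one element of the class and removes none. Let $a_j$ be the missing fraction of the class after $j$ of them.*

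*If each missing element is always added with conditional probability at least $r/k$, then w.h.p. $a_j\le a_0e^{-rj/k}+\xi$ for all $j$. If this probability is always at most $r/k$, then w.h.p. $a_j\ge a_0e^{-rj/k}-\xi$ for all $j$.*

## 3 Method

In this section, we construct the tight example. To make (1) tight at a ratio $\alpha$, we want a feasible set $O=O_1\cup O_2$ with $f(O)\approx1$, and a guide with $Z\cap O=O_1$ and
$$f(Z)\approx f(Z\cap O)\approx f(Z\cup O)\approx\alpha.$$
Two classes of elements destroy the value of $O$: a class $B$ outside $Z$ and a class $C$ inside $Z$. Two large decoy classes, $X$ and $Y$, absorb the rest of the budget.

The difficulty is that all classes compete for one budget. The class $O_1$ is tiny and valuable, so greedy takes its elements as soon as they are allowed. This lowers the marginals of $C$. Yet $C$ must stay attractive enough to be taken, without giving greedy any extra gain. The construction has three steps.

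1. **Objective function (Section 3.1):** We prescribe a trajectory and build a function under which $B$, $C$ and the current decoy tie with $O_2$ along it.
2. **Stable guide (Section 3.2):** We discretize this function and add small bonuses that make $Z$ a strict local optimum.
3. **Greedy run (Section 3.3):** We show that the same bonuses force greedy to follow the trajectory.

Section 3.4 combines these steps. Flip points below $0.21$ are handled by the simpler instance of Appendix A.

### 3.1 The objective function

Fix $s\in[0.21,1)$, and set
$$\alpha=\rho(\max\{s,s^*\}),\qquad T=1-(s^*-s)^+/3.$$
We choose two more parameters according to $s$.

- **Case I** ($s\le0.46$): $m=1/5$ and $\theta=0$.
- **Case II** ($s>0.46$): $m\in(0,1/5]$ is small enough in terms of $s$, and $\theta=1$.

Let $\beta=\alpha/(1+m)$, $\kappa=\alpha-\beta=m\beta$, and $\nu=me^{-s}$.

The variables $o_1,o_2,b,c\in[0,1]$ represent the selected fractions of $O_1,O_2,B,C$. The variables $x,y\ge0$ represent the numbers of selected decoys, in units of $k$. The classes $B$ and $C$ will have about $mk$ and $(1-\nu)k$ elements.

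For $t\in[0,T]$, put $\tau=(t-s)^+$. The *trajectory* is given by $o_2=0$ and
$$b(t)=1-e^{-t},\qquad o_1(t)=c(t)=1-e^{-\tau},\qquad y(t)=\tau-c(t),$$
with $x(t)=t-mb(t)$ for $t\le s$ and $x(t)=x(s)$ afterwards. It spends budget at unit rate:
$$mb(t)+(1-\nu)c(t)+x(t)+y(t)=t.\tag{2}$$
The common density of the tied classes will be
$$\lambda(t)=\begin{cases}(1-\alpha-\alpha t)e^{-t},&t\le s,\\ (\lambda(s)+\beta)e^{-\tau-\nu c(t)}-\beta,&t>s.\end{cases}$$

Define four functions that vanish at $0$ through their derivatives along the trajectory:
$$\begin{aligned}
P'(x(t))&=\lambda(t),&&0\le t\le s,\\
Q'(b(t))&=me^\tau(\lambda(t)+\beta),&&0\le t\le T,\\
U'(y(t))&=e^\tau\lambda(t)/(1-\theta c(t)),&&s\le t\le T,\\
R'(c(t))&=e^\tau\big[P(x(t))+Q(b(t))+(1-\nu)\lambda(t)\big]+\theta U(y(t)),&&s\le t\le T.
\end{aligned}$$
Beyond these ranges, $P$ and $U$ are constant, while $Q$ and $R$ keep their last slopes. Finally, let
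$$g=\big(\alpha-R(c)-(1-\theta c)U(y)\big)^+,\qquad h=(1-c)\big(1-\alpha-P(x)-Q(b)\big)-\beta b,$$
and
$$F=1-\alpha b-(1-\alpha)c-(1-o_1)g-(1-o_2)h.\tag{3}$$
Equivalently,
$$F=\alpha+(1-c)\big(P(x)+Q(b)\big)-\kappa b-(1-o_1)g+o_2h.\tag{4}$$

**Theorem 3.1.** *The construction has the following properties.*

- *(a) $\lambda$ is decreasing, and $\lambda(T)>0$.*
- *(b) $P,Q,R,U$ are concave and non-decreasing. Moreover, $Q'\ge\kappa$, $R'\ge\theta\max U$, $R(1)\ge\alpha$, and $P+Q\le1-\alpha$ everywhere.*
- *(c) On the trajectory, $g>0$, $h=\lambda$ and $\partial_bF=m\lambda$. For $t\le s$ we also have $\partial_xF=\lambda$. For $t\ge s$ we have $\partial_yF=\lambda$ and $\partial_cF=(1-\nu)\lambda$. Derivatives at the ends of the defining ranges are one-sided.*
- *(d) The value $\Phi(t)$ of $F$ on the trajectory is smooth on $[s,T]$, where $\Phi'=\lambda+(1-o_1)g$. Furthermore, $\Phi(T)+(1-T)\Phi'(T)\le\alpha$.*

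We defer the proof to Appendix B.2.

### 3.2 A stable guide

Choose a small $\eta>0$ with $5\eta<\lambda(T)$ and $\eta<T-s$. Next choose $\gamma>0$ small enough in terms of $\eta$, and then let $k$ be large. Besides the dummies, the ground set consists of disjoint classes with
$$|O_1|=\lceil\gamma^2k\rceil,\qquad |O_2|=k-|O_1|,\qquad |X|=|Y|=k^2,$$
$$|B|=\lceil(1-\gamma)mk\rceil,\qquad |C|=\lceil(1-\gamma)(1-\nu)k\rceil,$$
and a padding class $D$ chosen so that $Z=O_1\cup C\cup D$ has size $k$.

For a set $S$, let $o_1,o_2,b,c$ be the fractions of $O_1,O_2,B,C$ that it contains, and let
$$x=x(s)\cdot\min\Big\{1,\frac{|S\cap X|}{\lceil x(s)k\rceil}\Big\},\qquad y=\frac{|S\cap Y|}{k}.$$
The objective is
$$f(S)=F+\frac\eta k\big(|S\cap Y|+2|S\cap X|+3|S\cap B|+4|S\cap Z|\big).$$

**Theorem 3.2.** *The function $f$ is non-negative and submodular, and $1\le f(\mathrm{OPT})\le1+4\eta$. The set $Z$ is stable and has value $\alpha+4\eta$. No exchange of up to $\Omega(\eta k)$ elements improves it.*

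*Proof.* We use Theorem 3.1(b) throughout. With $\bar U=\max U$, the function $g$ is the positive part of
$$\big[\alpha-R(c)-(1-\theta c)\bar U\big]+(1-\theta c)\big(\bar U-U(y)\big).$$
The bracket is convex and non-increasing in $c$, so $g$ is falling. Rewrite (3) as
$$F=1-\kappa b-(1-\alpha)c-\beta bo_2-(1-o_1)g-(1-o_2)(1-c)(1-\alpha-P-Q).$$
The last three subtracted terms are supermodular and non-negative. Hence $f$ is submodular and $F\le1$. Also, $F=1$ at $O_1\cup O_2$.

For non-negativity, it suffices to check $o_1=0$ and $o_2\in\{0,1\}$. Concavity of $R$ gives $g\le\alpha(1-c)$. If $o_2=0$, then (4) and $Q(b)\ge\kappa b$ give $F\ge c(\alpha-\kappa b)\ge0$. If $o_2=1$, then (3) gives $F\ge\alpha(1-b)+(1-2\alpha)(1-c)\ge0$.

By (4), $F=\alpha$ at $Z$, and every set satisfies
$$F\le\alpha+(1-c)\big(P(x)+Q(b)+o_2\big).$$
Thus $F\le\alpha$ on all subsets and supersets of $Z$. It follows that the inside densities at $Z$ are at least $4\eta$ and the outside densities are at most $3\eta$. If $S$ is feasible and $|Z\setminus S|=j\ge1$, then $|S\setminus Z|\le j$, and the same bound gives
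$$f(S)-f(Z)\le O(j^2/k^2)-\eta j/k.$$
This is negative when $j$ is at most a small multiple of $\eta k$. ∎

### 3.3 The guided greedy run

**Theorem 3.3.** *Let $\varepsilon$ be small enough in terms of $\gamma$. Then, under either rule, guided greedy with guide $Z$ and flip point $s$ satisfies $f(A)\le\alpha+O(\eta)$ w.h.p. The hidden constant depends only on $s$.*

*Proof.* Let $T'=T-\eta$. Say that the solution $S$ after $i=tk$ iterations is *on track* if:

1. $|S|=i$ and $S\subseteq O_1\cup B\cup C\cup X\cup Y$;
2. $|S\cap X|\le\lceil x(s)k\rceil$, with equality if $S\cap Y\ne\emptyset$;
3. $b$, $c$ and $o_1$ are within $2\gamma^2$ of their trajectory values at time $t$.

The empty set is on track. We show that w.h.p. the run stays on track until time $T'$.

*Ranking the elements.* Suppose that $S$ is on track. By (2), we have $x+y=x(t)+y(t)+O(\gamma)$. By condition 2, $x=\min\{x+y,x(s)\}$. So every variable is within $O(\gamma)$ of the trajectory. Below, $o(1)$ tends to zero, uniformly in $t\le T'$, as $k\to\infty$ and then $\gamma\to0$.

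Call $X$ the *current decoy* if $x<x(s)$, and otherwise call $Y$ the current decoy. In the first case $y=0$, so $t\le s+o(1)$. In the second case $t\ge s-o(1)$. Theorem 3.1(c) and continuity give the following densities of missing elements, up to $o(1)$.

| Class | Density |
|---|---|
| $O_1$, once allowed | $\Omega(\gamma^{-2})$ |
| $C$, once allowed | $\lambda(t)+4\eta$ |
| $B$ | $\lambda(t)+3\eta$ |
| $X$ | $\lambda(t)+2\eta$ if current, and $2\eta$ otherwise |
| $Y$ | $\lambda(t)+\eta$ if current, and at most this otherwise |
| $O_2$ | $\lambda(t)$ |
| $D$ and dummies | at most $4\eta$ |

The entry for a non-current $Y$ uses $U'(0)=\lambda(s)$ and the monotonicity of $\lambda$.

Thus the missing allowed elements of $O_1\cup B\cup C$ rank first, the current decoy ranks next, and all other allowed elements rank strictly lower. Before the flip, the first group has at most $|B|\le k/5+1$ elements. After the flip, its size is at most
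$$|O_1|+|C|+(e^{-s}+2\gamma^2)|B|\le(1-\gamma/2)k.$$

*Staying on track.* Stop the process when it first leaves the track. Lemma 2.1(3), applied to the current decoy, shows that w.h.p. no iteration violates condition 1 or 2. Choose $\varepsilon$ so that Lemma 2.1(2) holds with $\mu=1-\gamma/2$ and $\zeta=\gamma^2$. Each element of the first group is then added with probability between $(1-\gamma^2)/k$ and $1/k$. Apply Lemma 2.2 with $\xi=\gamma^2/2$ to $B$ from the start, and to $C$ and $O_1$ from the flip. It shows that w.h.p. condition 3 is not violated either.

*The remaining iterations.* Let $S$ be the solution after $\lfloor T'k\rfloor$ iterations. By submodularity,
$$f(A)\le f(S)+\sum_{u\in A\setminus S}f(u\mid S).$$
Elements outside $O_1$ contribute at most $(1-T')\lambda(T')+O(\eta)$ to the sum. By Lemmas 2.1(1) and 2.2, w.h.p. the remaining iterations add at most a $(1-T')(1-o_1)+\eta$ fraction of $O_1$. These elements contribute at most $(1-T')(1-o_1)g+O(\eta)$. Theorem 3.1(d) now gives
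$$f(A)\le\Phi(T')+(1-T')\Phi'(T')+O(\eta)\le\alpha+O(\eta).\qquad∎$$

### 3.4 The exact ratio

**Theorem 3.4 (Exact ratio).** *Fix $s\in[0,1]$ and $\delta>0$. For every small enough $\varepsilon$ and then every large enough $k$, there are a non-negative submodular function $f$ and a stable set $Z$ with $f(Z)\ge f(\mathrm{OPT})/4$ such that, under either rule, w.h.p.*
$$\max\{f(Z),f(A)\}\le\big(\rho(\max\{s,s^*\})+\delta\big)f(\mathrm{OPT}).$$
*Consequently, the asymptotic ratio is at most $\rho^*$ for every $s$, and it equals $\rho(s)$ for every $s\ge s^*$.*

*Proof.* For $s\in[0.21,1)$, apply Theorems 3.2 and 3.3 with a small $\eta$, noting that $\alpha\ge\rho(1)=1/3$.

For $s=1$, use the instance for a flip point $s'<1$. The runs with flip points $1$ and $s'$ coincide for $\lceil s'k\rceil$ iterations. At that time the solution is w.h.p. on track, so its value is at most $\rho(s')+O(\eta)$ and all missing elements outside $Z$ have density at most $1$. Hence $f(A)\le\rho(s')+1-s'+O(\eta)$. Take $s'$ close to $1$ and then $\eta$ small.

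For $s<0.21$, use the instance of Appendix A with parameter $0.21$. Lemmas A.1 and A.3 give the claim, because $\sigma(0.21)=0.3854\ldots<\rho^*$.

A local search initialized at $Z$ returns $Z$, which proves the upper bound on the ratio. The matching lower bound is the known guarantee from Section 2. ∎

The failure probability is $e^{-\Omega(k)}$. Hence the same bound holds for the best of $e^{c_0k}$ greedy runs, for a small constant $c_0>0$.

## 4 Greedy initialization and repeated guiding

The previous example fixes both the flip point and the initial solution. In this section, we let the algorithm choose its flip points and compute its initial solutions greedily.

An *$(s,J)$-scheme* adaptively makes polynomially many guided greedy calls and at most $J$ fast local search calls, subject to two rules:

- Each local search starts from the output of an earlier greedy call.
- Each greedy call has a flip point in $[0,s]$. Its guide is any subset of the union of the earlier local search outputs, possibly empty.

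The greedy calls may use either rule and any fixed error parameter. The algorithm of [12], initialized by the best of several Sample Greedy runs, is an $(s,1)$-scheme.

**Theorem 4.1.** *Fix $s\in[0,1]$, $\delta>0$ and $J\ge1$. For every small enough local search parameter $\varepsilon$ and then every large enough $k$, there is an instance on which every $(s,J)$-scheme, with probability at least $1-\delta$, produces only sets of value at most $(\sigma(s)+\delta)f(\mathrm{OPT})$.*

The proof is in Appendix A. Since $\sigma(s^*)<0.3957$, greedy initialization gains at most about $0.01$ at the flip point $s^*$. Since $\sigma(1)=(e-1)/(3e-4)<0.4136$, no scheme reaches the ratios of [1, 2].

## 5 Conclusion

We have shown that $0.3856\ldots$ is the exact worst-case ratio of local search followed by guided greedy with the best fixed flip point. A better guarantee must use more than the local optimality of the guide, or change the algorithm. Greedy initialization, multiple flip points and a constant number of guiding rounds together stay below $0.4136$. It remains open where their ratio lies in $[\rho^*,\sigma(1)]$, and whether $\rho(s)$ is also tight for $0<s<s^*$.

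## A A warmup version of the construction

In this simpler instance the guide misses the good solution entirely, so the destructive classes can be tiny. The notation here is independent of Section 3.

### A.1 The instance

Fix $s\in[0,1]$ and let $\alpha=\sigma(s)\in[1/e,1/2)$. Define $K$ and $P$ on $[0,1]$ by
$$K(t)=2\alpha e^{-t}+(1-2\alpha)e^{-(t-s)^+},\qquad P'=K-P,\qquad P(0)=0.$$
Solving the equation gives
$$P(1)=\tfrac{2\alpha}e+(1-2\alpha)\big((2-s)e^{s-1}-\tfrac1e\big)=\alpha,\qquad P'(1)=(1-2\alpha)\big(\tfrac1e-(1-s)e^{s-1}\big)\ge0.$$
Since $(e^tP')'=e^tK'\le0$, we get $0\le P'\le1$. Hence $P''=K'-P'\in[-2,-1/4]$ for $t\ne s$.

Let $a(x)=(\alpha-P(x))/(1-x)$ be the average of $P'$ over $[x,1]$. This function is non-increasing and $1$-Lipschitz, with $a(0)=\alpha$ and $a(1)=K(1)-\alpha$. It satisfies
$$(1-x)/8\le P'(x)-a(x)\le1-x.\tag{5}$$

For $x,w\ge0$, let $G(x,w)=P(x)+wa(x)$ if $x+w\le1$, and $G(x,w)=\alpha$ otherwise. This function is continuous. For $x+w<1$,
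$$\partial_wG=a(x),\qquad \partial_xG=P'(x)+wa'(x)=a(x)-(1-x-w)a'(x).$$
Both derivatives are non-negative and non-increasing in both variables. The only case that needs an argument is $\partial_xG(x,w)\ge\partial_xG(x',w)$ for $x<x'$. The difference is affine in $w$, and it is non-negative at $w=0$ and at $w=1-x'$. Both derivatives vanish for $x+w>1$, so $\alpha-G$ defines a non-negative falling function.

Take a small $\eta>0$, and put $\gamma=\eta^3$ and $\ell=\lceil\gamma k\rceil$. The classes have sizes $|O|=k$, $|B|=|C|=\ell$ and $|X|=|W|=k^2$. For a set $S$, let $o,b,c$ be its fractions of $O,B,C$, and let $x=|S\cap X|/k$ and $w=|S\cap W|/k$. Define
$$H=2\alpha(1-b)+(1-2\alpha)(1-c),$$
$$f(S)=(1-o)G+oH+\eta x+(\eta+\eta^2)w+\frac{\ell}{\eta k}\big(b(1-c)+3c\big).$$
Every summand is non-negative and submodular. We have $f(O)=1$ and $f(\mathrm{OPT})\le1+2\eta$. Feasible sets disjoint from $O$ have value at most $\alpha+2\eta$.

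When $o=0$ and $x+w\le1-1/k$, the densities are as follows.

| $O$ | $B$ | $C$ | $W$ | $X$ |
|---|---|---|---|---|
| $H-G$ | $(1-c)/\eta$ | $(3-b)/\eta$ | $a(x)+\eta+\eta^2$ | $\eta$ plus the average of $\partial_xG$ over one step |

### A.2 Greedy and local search

Call a set $S$ *typical* if $|S|=k$, $S\subseteq B\cup C\cup X\cup W$, $b\ge1/2$, $c\le0.7$ and $H\le K(1)+7\gamma$.

**Lemma A.1.** *Suppose that the guide is disjoint from $B$ and has size at most $k^2/4$, and that the flip point is at most $s$. Then the greedy output is w.h.p. typical.*

*Proof.* We follow the run until it first adds an element of $O$ or violates one of the bounds below. By Lemmas 2.1(1) and 2.2, w.h.p. $c\le0.7$ throughout. The missing allowed elements of $B\cup C$, of which there are at most $3\gamma k$, therefore rank first. By Lemmas 2.1(2) and 2.2, w.h.p. after $tk$ iterations
$$1-b\le e^{-t}+7\gamma,\qquad 1-c\le e^{-(t-s)^+}+7\gamma.$$
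Thus $H\le K(t)+7\gamma$. Since $x\le t$ and $G\ge P(x)$, the density of $O$ is at most $P'(x)+7\gamma$.

By Lemma 2.1(3), w.h.p. each iteration adds an element at least as dense as $X$. While $w=0$, the density of $X$ is $P'(x)+\eta-O(1/k)$. By (5), the first element of $W$ can therefore be added only when $1-x\le9\eta^2$. From then on, the density of $X$ is at least
$$a(x)+\eta-O(1/k)\ge P'(x)+\eta-10\eta^2.$$
So $X$ always ranks strictly above $O$ and the dummies, and the output is typical. ∎

**Lemma A.2.** *In a local search attempt started at a typical set, w.h.p. no iterate meets $O$, and no iterate after the first $O(k\log(1/\eta))$ meets $B$.*

*Proof.* W.h.p. every sample contains a missing element of $W$, so $u$ is always at least as dense as $W$. We maintain that $S\subseteq B\cup C\cup X\cup W$ and $b+c\ge1/2$. These conditions imply $\gamma/2\le1-x-w\le3\gamma$. Therefore $X$ has density $a(x)+\eta+O(\gamma)$, which is below that of $W$, and $O$ has density $H-\alpha+O(\gamma)$. By submodularity, the exchange is made whenever $u$ is strictly denser than $v$.

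*While $S$ meets $X$.* Each element is sampled with probability at most $1.01/k$. By Lemma 2.2, w.h.p. $c\le0.9$ for as long as this stage lasts, up to $k$ iterations. Hence $v\in X$, and $H$ does not increase. The density of $O$ is then at most $a(1)+O(\gamma)$, so $u\in W\cup B\cup C$. Every iteration removes an element of $X$, and this stage ends within $k$ iterations.

*Once $x=0$.* The density of $W$ is now $\alpha+\eta+\eta^2<1$. No element of $C$ is ever removed, and an element of $B$ can be removed only when $1-c\le\eta$. In particular, $b+c\ge1/2$ is preserved. Before the first removal from $B$, the density of $O$ is at most $a(1)+O(\gamma)$. Afterwards, it is at most $\alpha+(1-2\alpha)\eta+O(\gamma)$. In both cases $u\in W\cup B\cup C$.

Whenever the sample contains a missing element of $C$, such an element enters $S$. So each missing element of $C$ enters with probability at least $1/(2k)$ per iteration. By Lemma 2.2, w.h.p. $1-c\le\eta/10$ after $\lceil2k\ln(20/\eta)\rceil$ further iterations. From then on, $B$ has density at most $0.1$. Each iteration removes an element of $B$ until none remains, and none returns. ∎

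**Lemma A.3.** *A set $Z$ consisting of $C$ and $k-\ell$ elements of $W$ is stable, and $f(Z)=\alpha+O(\eta)$.*

*Proof.* The value follows from $G(0,w)=\alpha w$. The inside densities are $\alpha+\eta+\eta^2$ for $W$ and $3/\eta$ for $C$. Missing elements of $W$ have density $\alpha+\eta+\eta^2$, and all other missing elements have density at most $\alpha+\eta+O(\gamma)$. These outside bounds remain valid after removing any one element of $Z$, so no exchange increases the value. ∎

### A.3 Proof of Theorem 4.1

Take $\eta\le\delta/2$ small enough for the lemmas above. We show by induction over the calls that greedy outputs are typical and local search outputs avoid $O\cup B$.

For a greedy call, the guide avoids $B$ and has size at most $Jk$, so Lemma A.1 applies. For a local search call, Lemma A.2 applies to each attempt. The attempt selects one of its first $O(k\log(1/\eta))$ iterates with probability $O(\varepsilon\log(1/\eta))$. The total failure probability is therefore
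$$O\big(J\varepsilon\log(1/\varepsilon)\log(1/\eta)\big)+e^{-\Omega(k)},$$
which is at most $\delta$ for small $\varepsilon$ and large $k$. Outside the failure event, all sets produced avoid $O$ and have value at most $\alpha+2\eta$. ∎

## B Proofs of technical theorems and lemmas

### B.1 Proofs of Lemmas 2.1 and 2.2

Lemma 2.1 is immediate for the random rule, so consider the stochastic rule. An allowed element belongs to $M$ with probability $\Delta/k$. It is then selected with probability at most $1/\Delta$, with equality if its rank in $M$ is at most $\lfloor\Delta\rfloor$. This proves part 1.

For part 2, condition on $u\in M$. The number $N$ of other sampled elements that are at least as good as $u$ is hypergeometric, with mean and variance at most $\mu\Delta$. Markov's inequality gives $\Pr[N\ge\lfloor\Delta\rfloor]\le2\mu$. When $(1-\mu)\Delta>1$, Chebyshev's inequality bounds the same probability by $\Delta/((1-\mu)\Delta-1)^2$. This tends to zero with $\varepsilon$, since $\Delta\ge8\varepsilon^{-2}\ln(2/\varepsilon)$.

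For part 3, the number of sampled elements with marginal at least $z$ has mean at least $\Delta k/2$. By the Chernoff bound for sampling without replacement, it is w.h.p. at least $\lceil\Delta\rceil$.

For Lemma 2.2, the stopped process $(1-r/k)^{-j}a_j$ is a supermartingale in the first case and a submartingale in the second. It makes $O(k)$ steps of size $O(1/k)$, so Azuma's inequality and a union bound over $j$ give the claim. ∎

### B.2 Proof of Theorem 3.1

Since $\rho$ is unimodal and $1/\rho(0.46)=2.5994\ldots$, we have $0.384\le\alpha\le0.3857$ in Case I. In Case II, $1/3\le\alpha\le\rho(0.46)$ and $T=1$. In both cases $T\ge0.9458$. Steps 1–4 also hold in Case II with $m=0$, which we use in Step 5.

Let $\tilde g=\alpha-R(c)-(1-\theta c)U(y)$. We compute with $\tilde g$ in place of $g$ until Step 4, which shows that the two agree on the trajectory.

**Step 1: Identities along the trajectory.** We have $h(0)=\lambda(0)$. For $t<s$,
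$$\frac{dh}{dt}=-\lambda(1-me^{-t})-m(\lambda+\beta)e^{-t}-\beta e^{-t}=-\lambda-\alpha e^{-t}=\lambda'.$$
For $t\ge s$, put $v=e^{-\tau}=1-c$ and
$$E=e^\tau(\lambda+\beta)=(\lambda(s)+\beta)e^{-\nu c}.$$
Both $E$ and $-Q(b(t))$ have derivative $-\nu vE$. Comparing values at $t=s$ yields
$$1-\alpha-P-Q=E-\beta e^{-s}.\tag{6}$$
Hence $h=vE-\beta e^{-t}-\beta b=\lambda$ for $t\ge s$ as well.

Differentiating (4) at $o_2=0$ gives
$$\partial_xF=(1-c)P',\qquad\partial_yF=(1-o_1)(1-\theta c)U',$$
$$\partial_bF=(1-c)Q'-\kappa,\qquad\partial_cF=(1-o_1)(R'-\theta U)-P-Q.$$
The definitions of $P,Q,R,U$ turn these into the values claimed in (c). By (2), it follows that $\Phi'=\lambda+v\tilde g$ for $t\ge s$.

Let $K=\alpha e^{-t}+(1-\alpha)e^{-\tau}$. Equation (3) reads $\Phi=K-v\tilde g-\lambda$, so $\Phi'=K-\Phi$ for $t\ge s$. The initial value is $\Phi(s)=K(s)-\alpha-\lambda(s)$. Solving,
$$\Phi(t)=e^{s-t}\big[1-2\alpha+(1-\alpha)(t-s)\big]+e^{-t}(\alpha t-1+2\alpha).\tag{7}$$
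We use (7) to extend $\Phi$ to $[s,1]$. Then $\Phi(1)=L(s,\alpha)\le\alpha$, with equality when $s\ge s^*$.

**Step 2: The final value.** We have $\Phi'(1)\ge\alpha/e+(1-\alpha)e^{-0.79}-\alpha>0$, and $(e^t\Phi')'=e^tK'<0$. Hence $\Phi$ increases on $[s,1]$, starting from $\Phi(s)\ge0$. On this interval, $\Phi\le\alpha$ and $\Phi''=-K-\Phi'\ge-2$.

If $s\ge s^*$, then $T=1$ and (d) follows. Otherwise $\alpha=\rho^*$, and
$$\alpha-\Phi(1)=\int_s^{s^*}(1-\alpha)e^{r-1}(s^*-r)\,dr\ge0.13(s^*-s)^2\ge(1-T)^2.$$
Taylor's theorem then gives $\Phi(T)+(1-T)\Phi'(T)\le\Phi(1)+(1-T)^2\le\alpha$.

**Step 3: Positivity of $\lambda$.** Both formulas defining $\lambda$ are decreasing in $t$. Put
$$I=(1+m)(1/\alpha-1-s)+e^s,\qquad\psi=\ln I-1-m(e^{-s}-e^{-1}).$$
Direct substitution gives $\ln\frac{\lambda(T)+\beta}{\beta}\ge\psi+1-T$. It therefore suffices to show that $\psi+1-T>0$.

In Case I, $\psi$ decreases in $\alpha$, so we may replace $\alpha$ by $0.3857$. Then $I>2.5$ for $s\in[0.21,0.46]$, and
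$$0<\partial_s\psi=\frac{e^s-1.2}{I}+0.2e^{-s}<\frac{0.385}{2.5}+0.163<\frac13.$$
At $s=0.37$ we have $I=2.9149\ldots$ and $\psi>0.005$. Hence $\psi>-(0.37-s)^+/3\ge-(1-T)$.

In Case II, first take $m=0$. Then $I=1/\rho(s)-1-s+e^s$ increases with $s$, and at $s=0.46$ it equals $2.723\ldots>e$. So $\psi>0$, and this persists for small $m$. This proves (a).

**Step 4: The functions $P$, $Q$, $U$ and $g$.** The functions $\lambda$ and $E$ are positive and non-increasing. Therefore $P$ and $Q$ are concave and non-decreasing, and $Q'\ge\kappa$.

In Case I, $U'=E-\beta e^\tau$ is positive and decreasing in $t$. In Case II, $U'=e^{2\tau}\lambda>0$. Since $\lambda'\le-\lambda-\beta$, its time derivative is at most $e^{2\tau}(\lambda(s)-\beta)$. This is negative for small $m$, because $\lambda(s)/\alpha\le(2-s)e^{-s}<0.98$. So $U$ is concave and non-decreasing in both cases.

For $t\le s$ we have $\tilde g=\alpha$. For $t\ge s$, concavity gives $vQ(b)\ge vbQ'(b)\ge\kappa b$. By (4),
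$$v\tilde g=\alpha-\Phi+v(P+Q)-\kappa b\ge vP(x(s))>0.$$
Thus $g=\tilde g>0$ on the trajectory, which completes (c) and (d).

The minimum of $1-\alpha-P-Q$ is attained at $x=x(s)$ and $b=1$. By (6) and $E(T)>\beta e^{T-s}$, it equals
$$(1-me^{-T})E(T)-\beta e^{-s}>\beta e^{-s}(e^T-m-1)>0.$$

**Step 5: Concavity of $R$.** Let $q=e^\tau[P+Q+(1-\nu)\lambda]>0$, so that $R'(c(t))=q+\theta U$. Put $\Gamma=1-\alpha-\beta+\alpha e^{-s}$. By (6), $q=e^\tau(\Gamma-E)+(1-\nu)E$. Differentiating,
$$v\,\frac{d}{dt}R'(c(t))=\Gamma-E\big(1-\nu v+\nu(1-\nu)v^2\big)+\theta(e^\tau-1)\lambda.\tag{8}$$
We show that the right side is negative.

In Case I, let $z=e^{-s}\in[0.63,0.82]$, so that $\nu=z/5$. We have
$$\nu v-\nu(1-\nu)v^2\le\frac{\nu}{4(1-\nu)}\le0.06z,\qquad E\ge E(s)\big(1-0.2(z-e^{-1})\big).$$
The tangent inequality $z\ln z\ge z/2-e^{-1/2}$ gives
$$E(s)=\tfrac56\alpha+(1-\alpha)z+\alpha z\ln z\ge0.807z+0.087.$$
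Also, $\Gamma=1-\alpha(11/6-z)\le0.296+0.384z$. So it suffices that
$$(0.807z+0.087)(1.073-0.26z)-0.296-0.384z>0.$$
The left side is concave in $z$. It exceeds $0.003$ at $z=0.63$ and exceeds $0.03$ at $z=0.82$.

In Case II, first take $m=0$. Then $E$ is constant and $\Gamma-E=\Phi(s)-\alpha$. Since $\Phi'>\lambda>0$ and $e^\tau\lambda$ is decreasing,
$$\alpha-\Phi(s)=\int_s^1\Phi'(r)\,dr>\int_s^t\lambda(r)\,dr\ge(e^\tau-1)\lambda(t).$$
So (8) is negative for every $t\in[s,1]$. By continuity and compactness, this persists for small $m$.

Thus $R$ is concave. Its last slope is $q(T)+\theta\max U$, so $R'\ge\theta\max U\ge0$ everywhere.

**Step 6: The bound $R(1)\ge\alpha$.** Evaluate all quantities at $t=T$. We have $R(1)=R(c)+v(q+\theta U)$. Using the formula for $v\tilde g$ from Step 4,
$$R(1)-\alpha=vq-g-(1-\theta)U=(1-\nu)\lambda+\frac{\kappa b-(\alpha-\Phi)}{v}-(1-\theta)U.\tag{9}$$
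In Case II this is positive, since $\theta=1$ and $\Phi=\alpha$.

In Case I, we have $\kappa b\ge0.064(1-e^{-0.9458})>0.039$ and $1/v\ge e^{0.54}>1.71$. Moreover,
$$E(s)/\beta=1+1.2(1/\alpha-1-s)e^{-s}<\omega:=2.36.$$
Since $\lambda(T)>0$, we have $T-s<\ln\omega$. Therefore
$$U\le\beta\int_0^{\ln\omega}(1-e^{-\tau})(\omega-e^\tau)\,d\tau=\beta\big[(\omega+1)\ln\omega-2(\omega-1)\big]<0.054.$$

It remains to bound $\alpha-\Phi(T)$, which is zero for $s\ge s^*$. For $s<s^*$, the value $\alpha=\rho^*$ is fixed. Expression (7) increases in $t$, and its derivative in $s$ is $e^{s-t}[(1-\alpha)(t-s)-\alpha]$. This derivative is non-negative at $t=T$, because $T-s\ge1-s^*$. As $T$ increases with $s$, the value $\Phi(T)$ is smallest at $s=0.21$. Evaluating (7) at $s=0.21$ and $t=0.9458$ gives $\Phi(T)>0.3789$. Hence $\alpha-\Phi(T)<0.007$.

Substituting these bounds into (9),
$$R(1)-\alpha>1.71\,(0.039-0.007)-0.054>0.$$
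This completes (b) and the proof of the theorem. ∎
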